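# A SHORT PROOF OF UNIFORM STRONG CONSISTENCY OF KERNEL-TYPE ESTIMATORS FOR ASSOCIATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_n, n\ge1\}$ be associated random variables with a common bounded density $f$ and exponentially decreasing covariances. Let $f_n(x)$ be the kernel-type estimator of $f(x)$ formed with a Lipschitz probability density as kernel and with bandwidths $h_n\to0$ such that $h_n^{-4}=O(n^\gamma)$ for some $\gamma<4$. It is shown that $f_n\to f$ almost surely, uniformly on every compact set of continuity points of $f$. This contains the uniform consistency theorem of Bagai and Prakasa Rao (1995), where $f$ is smooth and $nh_n^4\to\infty$, and it is false for $\gamma=4$. The proof is a short induction on moments which starts from the definition of association. Uniform strong consistency of the failure rate estimator follows on those of the above sets on which the survival function is positive.

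*Key words and phrases*: Associated sequences, kernel estimators, uniform strong consistency, failure rate, Stein's method.

## 1. Introduction

Let $\{X_n,n\ge1\}$ be random variables with a common density $f$, distribution function $F$ and survival function $\bar F=1-F$. We suppose that they are associated in the sense of Esary *et al.* (1967): for each $n$, any two square integrable, coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have a nonnegative covariance. This is a natural model for the lifetimes of components working in a common environment.

Bagai and Prakasa Rao (1995) considered the kernel-type estimator $f_n$ of $f$ for a stationary associated sequence with exponentially decreasing covariances. Their main result, Theorem 3.3, states that $f_n\to f$ almost surely, uniformly on the support $I=[a,b]$ of $f$. Their argument rests on the moment inequalities of Birkel (1988), extended to families of functions of bounded variation. Roussas (1991) obtained uniform consistency, with rates, by similar techniques and under a weaker covariance condition.

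Other approaches also begin with a substantial auxiliary result. The method of Nadaraya (1965) bounds $\sup|f_n-Ef_n|$ by a multiple of $h_n^{-1}\sup|F_n-F|$, where $F_n$ is the empirical distribution function. It needs a rate of convergence for $F_n$, and even for independent data it does not reach $h_n=n^{-1/2}$. Douge (2007) obtained uniform rates by first establishing an exponential inequality for associated sequences. Ragache and Wintenberger (2006) treated weakly dependent sequences through the combinatorial moment inequality of Doukhan and Louhichi (1999), assuming bounded joint densities or a dynamical structure.

Our purpose is to prove the theorem with no such preparation. The estimator is a sum of small nonnegative terms. Hence deleting the terms near a given index changes it by little, and in a known direction, and what remains is almost uncorrelated with the given term. This bounds each even central moment of $f_n(x)$ by the preceding one. There is no division into blocks, no comparison with independent variables, no counting of products and no assumption on joint densities. The same few lines cover $h_n=n^{-\theta}$ for every $0<\theta<1$.

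The devices are borrowed from Stein's method. Bounding the $2k$-th moment through the test function $t^{2k-1}$ appears in Chatterjee (2007) and in Barbour *et al.* (2019); the latter also use the deletion of a neighbourhood for locally dependent sums. Our use of nonnegativity and monotonicity is modelled on the bounded size bias arguments of Ghosh and Goldstein (2011) and Arratia and Baxendale (2015). Goldstein and Wiroonsri (2018) applied Stein's method to normal approximation under association. The contribution here is the application of these ideas to $f_n$, for which no coupling has to be constructed. No result of these papers is used.

Section 2 contains the one covariance inequality we need, with its proof. The density estimator is treated in Section 3 and the failure rate estimator in Section 4.

## 2. Preliminaries

We write $\|g\|=\sup_x|g(x)|$. The letter $c$ stands for positive constants which may change from line to line and may depend on the order of a moment, but never on $n$, $x$ or a summation index.

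The following inequality goes back to Newman (1980); see also Bulinski and Shashkin (2007).

LEMMA 2.1. *Let $\boldsymbol X=(X_1,\dots,X_n)$ be associated, with finite variances. Suppose that $\varphi$ and $\psi$ are Lipschitz in the $i$-th coordinate with constants $\lambda_i$ and $\mu_i$ respectively, $1\le i\le n$. Then*

$$\operatorname{Cov}(\varphi(\boldsymbol X),\psi(\boldsymbol X))\le\sum_{i,j}\lambda_i\mu_j\operatorname{Cov}(X_i,X_j).$$

PROOF. Put $U=\varphi(\boldsymbol X)$, $V=\psi(\boldsymbol X)$, $U^*=\sum\lambda_iX_i$ and $V^*=\sum\mu_jX_j$. Then $U^*\pm U$ and $V^*\pm V$ are nondecreasing functions of $\boldsymbol X$, so that

$$0\le\operatorname{Cov}(U^*+U,V^*-V)+\operatorname{Cov}(U^*-U,V^*+V)=2\operatorname{Cov}(U^*,V^*)-2\operatorname{Cov}(U,V).\qquad\square$$

## 3. Kernel-type density estimator

The estimator and its random error are

$$f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad T_n(x)=f_n(x)-Ef_n(x).$$

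Throughout, $\{X_n\}$ is associated with a common bounded density $f$, and we use the following conditions.

(A) $K$ is a bounded, Lipschitz probability density.

(B) There is $\alpha>0$ such that $\sum_{i:|i-j|\ge p}\operatorname{Cov}(X_i,X_j)\le ce^{-\alpha p}$ for all $j\ge1$ and $p\ge0$.

(H) $h_n\to0$ and $h_n^{-4}=O(n^\gamma)$ for some $\gamma<4$.

*Remark* 3.1. These conditions hold in the setting of Bagai and Prakasa Rao (1995). Their conditions (A1) and (A2) imply (A), and their (B) is ours with $c=1$. At the start of their Section 3 they take $f$ thrice differentiable with compact support, hence continuous and bounded, and they take $h_n\to0$ and $nh_n^4\to\infty$, which gives (H) with $\gamma=1$. Remark 3.2 and Corollary 3.1 below show that some restrictions of this kind on $h_n$ and $f$ are indispensable.

### 3.1 *Central moments of $f_n(x)$*

For $n\ge2$ let

$$p_n=\lceil\log^2n\rceil,\qquad\beta_n=\frac{2p_n\|K\|}{nh_n}.$$

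By (H), with $\delta=(4-\gamma)/8>0$,

$$h_n^{-1}\le cn,\qquad n^{-1}\le c\beta_n,\qquad\beta_n\le cn^{-\delta}.\tag{3.1}$$

THEOREM 3.1. *Suppose that* (A), (B) *and* (H) *hold. Then, for every integer $k\ge0$,*

$$\sup_xE[T_n(x)^{2k}]\le c\beta_n^k.$$

PROOF. We use induction on $k$, the case $k=0$ being trivial. Fix $k\ge1$, $n$ and $x$, and write $T,h,p,\beta$ for $T_n(x),h_n,p_n,\beta_n$. For $1\le j\le n$ set

$$Y_j=\frac1{nh}K\Big(\frac{x-X_j}h\Big),\qquad W_j=T+\beta-\sum_{i\le n:\,|i-j|<p}Y_i,\qquad G(t)=t^{2k-1}.$$

The sum in $W_j$ has fewer than $2p$ terms, each lying in $[0,\|K\|/(nh)]$. Thus

$$T\le W_j\le T+\beta.$$

Since $Y_j\ge0$ and $G$ is increasing,

$$E[Y_jG(T)]\le E[Y_jG(W_j)]\le EY_j\,EG(T+\beta)+\operatorname{Cov}(Y_j,G(W_j)).$$

Subtract $EY_j\,EG(T)$ and sum over $j$. As $T=\sum_j(Y_j-EY_j)$ and $\sum_jEY_j=Ef_n(x)\le\|f\|$, we obtain

$$E[T^{2k}]\le\|f\|\,E[G(T+\beta)-G(T)]+\sum_{j=1}^n\operatorname{Cov}(Y_j,G(W_j)).\tag{3.2}$$

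By the mean value theorem,

$$G(T+\beta)-G(T)\le c\beta\,(T^{2k-2}+\beta^{2k-2}).$$

By the induction hypothesis and the boundedness of $\beta_n$, the first term in (3.2) is therefore at most $c\beta^k$.

For the second term, note that $W_j$ depends only on the $X_i$ with $|i-j|\ge p$. By (A) and (3.1), each $Y_i$ is Lipschitz in $X_i$ with constant $c/(nh^2)\le cn$, and $|W_j|\le cn$ whatever the values of the $X_i$. So $G(W_j)$ is Lipschitz in each of its variables with constant $cn^{2k-1}$. Lemma 2.1 and (B) give

$$\sum_{j=1}^n\operatorname{Cov}(Y_j,G(W_j))\le cn^{2k+1}e^{-\alpha\log^2n}\le cn^{-k}\le c\beta^k.\qquad\square$$

### 3.2 *Uniform strong consistency of $f_n(x)$*

THEOREM 3.2. *Suppose that* (A), (B) *and* (H) *hold, and let $J\subset R$ be compact. Then*

$$\sup_{x\in J}|f_n(x)-Ef_n(x)|\to0\quad a.s.\tag{3.3}$$

*If, in addition, $f:R\to R$ is continuous at each point of $J$, then*

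$$\sup_{x\in J}|f_n(x)-f(x)|\to0\quad a.s.\tag{3.4}$$

PROOF. Choose a set $J_n\subset J$ of at most $cn^3$ points such that every point of $J$ is within $n^{-3}$ of $J_n$. The function $T_n$ is Lipschitz with constant $ch_n^{-2}\le cn^2$, so

$$\sup_{x\in J}|T_n(x)|\le\max_{x\in J_n}|T_n(x)|+c/n.$$

Take an integer $k\ge5/\delta$. By Theorem 3.1 and (3.1),

$$E\sum_{n\ge2}\sum_{x\in J_n}T_n(x)^{2k}\le c\sum_{n\ge2}n^{3-k\delta}<\infty.$$

The double series is thus finite a.s., so its $n$-th term tends to zero a.s. This proves (3.3).

Next let $\omega(t)=\sup\{|f(x)-f(y)|:x\in J,\ |x-y|\le t\}$. This function is bounded and monotone, and $\omega(t)\to0$ as $t\to0$ by continuity and compactness. Since $Ef_n(x)=\int K(u)f(x-h_nu)\,du$, dominated convergence yields

$$\sup_{x\in J}|Ef_n(x)-f(x)|\le\int K(u)\,\omega(h_n|u|)\,du\to0,\tag{3.5}$$

and (3.4) follows. $\square$

In view of Remark 3.1, the choice $J=I$ gives Theorem 3.3 of Bagai and Prakasa Rao (1995), and the choice $J=\{x\}$ gives pointwise strong consistency. The proof of their theorem is now complete. The rest of this section shows that its hypotheses cannot be read more widely than we have allowed.

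*Remark* 3.2. Condition (3.11) of Bagai and Prakasa Rao (1995) reads $h_n^{-4}=O(n^\gamma)$ for some $\gamma>0$. If it is taken on its own, without $nh_n^4\to\infty$, then $\gamma<4$ is exactly the range in which their conclusion holds. Indeed, choose $u_0$ with $K(u_0)>0$ and let $h_n=\eta/n$, where $\eta=K(u_0)/(\|f\|+1)$. These bandwidths satisfy the condition for every $\gamma\ge4$. Almost surely $a<X_1<b$, so $X_1+h_nu_0\in I$ for large $n$, while

$$f_n(X_1+h_nu_0)\ge K(u_0)/\eta=\|f\|+1.$$

Their theorem also lists a Lipschitz condition on $I$. If only this is assumed of $f$, then $f$ may jump at $a$ or $b$, and the answer is as follows.

COROLLARY 3.1. *Suppose that* (A), (B) *and* (H) *hold, that $f$ vanishes outside $I=[a,b]$, and that its restriction to $I$ is continuous. Then $\sup_{x\in I}|f_n(x)-f(x)|\to0$ a.s. if and only if*

$$f(a)\int_0^\infty K(u)\,du=f(b)\int_{-\infty}^0K(u)\,du=0.\tag{3.6}$$

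PROOF. By (3.3), only the bias matters. Let $g$ equal $f$ on $I$, $f(a)$ to the left of $I$ and $f(b)$ to the right. Then

$$Ef_n(x)=\int K(u)g(x-h_nu)\,du-f(a)\int_{(x-a)/h_n}^\infty K(u)\,du-f(b)\int_{-\infty}^{(x-b)/h_n}K(u)\,du.$$

The first term tends to $f(x)$ uniformly on $I$, as in (3.5). The two subtracted terms are nonnegative, and their maxima over $x\in I$ are the two quantities in (3.6). $\square$

## 4. Kernel-type failure rate estimator

On $S=\{x:\bar F(x)>0\}$ the failure rate is $r(x)=f(x)/\bar F(x)$. It is estimated by $r_n(x)=f_n(x)/\bar F_n(x)$, where $\bar F_n=1-F_n$. Bagai and Prakasa Rao (1995) rely here on a separate consistency theorem for $\bar F_n$. What is needed already follows from (3.3).

LEMMA 4.1. *Under* (A), (B) *and* (H), $\|\bar F_n-\bar F\|\to0$ *a.s.*

PROOF. Fix a realization for which (3.3) holds with $J=[-m,m]$ for every integer $m\ge1$. Let $Z_n$, $Z$ and $U$ be independent auxiliary variables, with distribution functions $F_n$ and $F$ and density $K$ respectively. Then $Z_n+h_nU$ has density $f_n$, and $Z+h_nU$ has density $Ef_n$. By (3.3), for all $s<t$,

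$$\Pr[s<Z_n+h_nU\le t]=\Pr[s<Z+h_nU\le t]+o(1)\to F(t)-F(s).$$

So $Z_n+h_nU$ converges in distribution to $Z$. Since $h_nU\to0$, so does $Z_n$. Thus $F_n\to F$ pointwise, and the convergence is uniform because the functions are distribution functions and $F$ is continuous. $\square$

THEOREM 4.1. *Suppose that* (A), (B) *and* (H) *hold. Let $J$ be a compact subset of $S$ at each point of which $f$ is continuous. Then*

$$\sup_{x\in J}|r_n(x)-r(x)|\to0\quad a.s.$$

PROOF. By Theorem 3.2 and Lemma 4.1, almost surely $f_n\to f$ and $\bar F_n\to\bar F$ uniformly on $J$. Since $f$ is bounded and $\inf_J\bar F>0$, the quotient is defined on $J$ for large $n$ and converges uniformly. $\square$
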